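# The Limits of Linear Induction in Here-and-There with Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of answer set programs with integers can often be established in Lifschitz's deductive system *HTA*. That system is incomplete, and induction has been proposed as a remedy. We show that induction for linear formulas is not enough even for programs whose own arithmetic is linear. The counterexample has two positive rules and a finite stable model on every finite input. It remains a counterexample if the logic is classical, all true sentences about built-in symbols are axioms, and induction formulas may include arbitrary arithmetical conditions on the elements of a thin set, such as the powers of 2. For programs that iterate a rational matrix with no algebraic integer among its eigenvalues, linear induction succeeds if the spectral radius is below 1 and fails if it is above 1. We also prove that linear induction, together with a familiar quantifier axiom, is complete for programs with integer variables, predicates of arity at most 1, and terms of the forms $c$ and $\pm N+c$.

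## 1 Introduction

A rule of an answer set program is redundant if deleting it gives a strongly equivalent program, that is, one that can replace the original within any larger program without affecting stable models (Lifschitz et al. 2001). For instance, in the presence of the rules

```
p(3*X) :- p(2*X).
q :- p(2*X+1).                                        (1)
```

the rule

```
q :- p(2*X), X != 0.                                  (2)
```

is redundant. Each application of the first rule removes one factor 2 from the argument of $p$. From any nonzero number we thus arrive at an odd one, and then the second rule gives $q$.

The system *HTA* (Lifschitz 2021b) was designed for proving claims of this kind about programs in the language mini-GRINGO. Lifschitz showed that it is incomplete, using a program that generates all natural numbers. He suggested adding an induction schema and asked whether additions of this sort would make the system complete. He also asked whether there are counterexamples with finite stable models. Fandinno and Lifschitz (2023) obtained completeness by means of rules with infinitely many premises. The induction schema is included in their finitary system for programs with counting (Fandinno and Lifschitz 2025).

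To use induction one has to invent an induction formula, and our goal is to find out how complicated that formula may have to be. Rules (1) and (2) are linear: they multiply by numerals only. One would expect linear induction formulas to suffice for such rules, and they do suffice for Lifschitz's counterexample.

We show that they do not suffice for proving the redundancy of (2). This is so no matter how many induction axioms are used, how many quantifiers they contain, and which facts about multiplication are used elsewhere in the proof. On the other hand, one induction formula with one nonlinear product is enough. The example also answers the question about finite stable models. The completeness of unrestricted induction is not addressed here.

The usual source of incompleteness in this area is the undecidability of addition with uninterpreted predicates (Halpern 1991; Horbach et al. 2017). Arguments of that kind apply to effectively axiomatized systems, and they yield sentences that encode machines. Our lower bound concerns specific short programs, and it holds for classes of induction formulas that can express every arithmetical statement. It is closer to the work of Shepherdson (1964) and of Hetzl and Vierling (2022), who restrict the quantifiers in induction formulas. Closest is the theorem of Berardi and Tatsuta (2019) that their "2-Hydra" statement is not provable by induction for arbitrary formulas. Their language has zero and successor, but not addition.

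Section 2 provides background, and Section 3 defines the systems with restricted induction. The theorems are stated and illustrated in Section 4. The lower bounds are proved in Section 5, and the completeness theorem in Section 6. Section 7 lists questions for future work.

## 2 Background

### 2.1 Rules and Formulas

We follow Lifschitz (2021b), and we identify numerals with integers. *Precomputed terms* are numerals, symbolic constants, *inf* and *sup*. They are totally ordered. As in later work (Fandinno and Lifschitz 2025), numerals form a contiguous block, ordered in the usual way.

Formulas are written in a signature $\sigma$ with the sort *generic* and its subsort *integer*. It consists of the precomputed terms, the integer operations $+,-,\times$, the comparison symbols, and the predicate symbols $p/n$ used in programs. The letters $I,\dots,N$ are integer variables. A formula is *arithmetical* if all its atomic parts are comparisons between integer terms. An interpretation is *standard* if its two universes are the precomputed terms and the numerals, and all symbols other than $p/n$ have their usual meaning.

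All rules in this paper are regular and contain no intervals. The translation $\nu$ (Lifschitz 2021a) turns such a rule into the universal closure of an implication from its body to its head. It replaces *not* by $\neg$, a head $\{a\}$ by $a\lor\neg a$, and an empty head by $\bot$. Variables that occur in the scope of an arithmetic operation become integer variables. Thus (1) becomes
$$\forall N(p(2N)\to p(3N)),\qquad \forall N(p(2N+1)\to q).$$

We use the letters $I,\dots,N$ in rules also. The body is then understood to include $N+0=N$ for each such variable $N$, so that $\nu$ makes it an integer variable.

### 2.2 Here and There

An *HT-interpretation* is like a classical interpretation, except that it gives each predicate symbol two extents $p^h\subseteq p^t$. A formula holds *there* if it is classically true for the extents $p^t$. Holding *here* is defined by the classical clauses for the extents $p^h$, with one change: an implication is required, in addition, to hold there. An HT-interpretation *satisfies* the sentences that hold here.

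**Fact 1** (Lifschitz 2021b, Sections 2.4 and 5). *Regular programs $\Pi_1,\Pi_2$ are strongly equivalent iff all standard HT-interpretations satisfy $\nu\Pi_1\leftrightarrow\nu\Pi_2$.*

We refer to this sentence as *the equivalence of $\Pi_1$ and $\Pi_2$*.

The system *HTA* extends intuitionistic logic over $\sigma$ by the Hosoi schema $F\lor(F\to G)\lor\neg G$, by axioms for the order on precomputed terms, and by all true arithmetical sentences. Three additions to it are relevant here:

- the schema
$$\exists V(F\to\forall VF);\tag{3}$$
- the set *Std* of sentences that contain no symbols $p/n$ and are true in standard interpretations;
- the *induction axioms*, which are the universal closures of the formulas
$$F(0)\land\forall N(N\ge0\land F(N)\to F(N+1))\to\forall N(N\ge0\to F(N)).\tag{4}$$

We call $F$ in (4) the *induction formula*.

**Fact 2** (Fandinno and Lifschitz 2025, Theorem 1). *If the equivalence of two regular programs is provable in HTA with these additions then the programs are strongly equivalent.*

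## 3 Systems with Restricted Induction

A term is *linear* if every product in it has a numeral as one of its factors. A formula is linear if all its terms are. The system $\mathit{HTA}_{\rm lin}$ is *HTA* with schema (3) and the induction axioms for all linear formulas. Only induction formulas are restricted; the other formulas in a proof are arbitrary.

Our lower bounds apply to stronger systems. For a set $\Lambda$ of numbers, let $\Lambda^{(k)}$ be the set of sums of at most $k$ terms, each of which is an element of $\Lambda$ or the negative of one. The empty sum 0 is included. A set $S\subseteq\mathbb Z$ is *thin* if for every $k$ there are $C,\delta>0$ such that
$$|S^{(k)}\cap[-x,x]|\le Cx^{1-\delta}\qquad\text{for all }x\ge1.$$
The empty set is thin, and so is the set of powers of 2 (Section 5.3).

Let $S$ be a set of integers defined by an arithmetical formula $S(N)$. An *$S$-condition* is a formula
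$$S(t_1)\land\dots\land S(t_k)\land F(t_1,\dots,t_k),$$
where the $t_i$ are linear integer terms and $F(N_1,\dots,N_k)$ is an arbitrary arithmetical formula with no other free variables. A formula is *$S$-linear* if it is built from linear formulas and $S$-conditions by connectives and quantifiers.

By $T_S$ we denote the classical theory whose axioms are *Std* and the induction axioms for all $S$-linear formulas. It contains $\mathit{HTA}_{\rm lin}$. If $S$ is the set of powers of 2 then induction formulas of $T_S$ can express any arithmetical relation between the exponents.

## 4 What Linear Induction Can Prove

Let $\Pi$ be program (1), and let $\Pi'$ be $\Pi$ with rule (2) added.

**Theorem 1.**

(a) *$\Pi$ is strongly equivalent to $\Pi'$. Combined with any finite set of precomputed atoms as facts, each has a unique stable model, and it is finite.*

(b) *Their equivalence is provable in HTA with one induction axiom, whose induction formula contains one nonlinear product.*

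(c) *Their equivalence is not provable in $\mathit{HTA}_{\rm lin}$, nor in $T_S$ for any thin arithmetically definable set $S$.*

Thinness cannot be dropped from (c). If $S$ is the set of squares then $S^{(4)}=\mathbb Z$. In that case $L=M\times N$ can be expressed by an $S$-linear formula, and (b) applies.

The example belongs to a family in which provability is governed by the rate of growth. Let $A=B/m$ be a rational $d\times d$ matrix, where $B$ is an integer matrix and $m$ is a positive integer. The program $\Pi_A$ consists of the rules
$$\begin{aligned}
p(\mathbf N)&\leftarrow p(\mathbf M)\land m\mathbf N=B\mathbf M,\\
q&\leftarrow p(\mathbf M)\land mK+r=(B\mathbf M)_j\qquad(1\le j\le d,\ 0<r<m).
\end{aligned}$$
Here $\mathbf M$ and $\mathbf N$ are $d$-tuples of variables, and the vector equation stands for $d$ comparisons. From $p(\mathbf x)$ the program derives $p(A\mathbf x)$ if $A\mathbf x$ is an integer vector, and $q$ otherwise. The program $\Pi'_A$ has the additional rules
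$$q\leftarrow p(\mathbf M)\land M_j\ne0\qquad(1\le j\le d).$$
By $\rho(A)$ we denote the largest absolute value of an eigenvalue of $A$.

**Theorem 2.** *Assume that no eigenvalue of $A$ is an algebraic integer.*

(a) *$\Pi_A$ is strongly equivalent to $\Pi'_A$, and their equivalence is provable in HTA with unrestricted induction.*

(b) *If $\rho(A)<1$ then it is provable in $\mathit{HTA}_{\rm lin}$.*

(c) *If $\rho(A)>1$ then it is not provable in $\mathit{HTA}_{\rm lin}$, nor in $T_S$ for any thin arithmetically definable set $S$.*

If the entries of $A$ are nonnegative then $\rho(A)$ is an eigenvalue, by the Perron–Frobenius theorem. If all eigenvalues are real then $\rho(A)$ or $-\rho(A)$ is an eigenvalue. In either case the assumption of the theorem excludes $\rho(A)=1$:

**Corollary.** *Assume that no eigenvalue of $A$ is an algebraic integer, and that $A$ has nonnegative entries or real eigenvalues. Then the equivalence of $\Pi_A$ and $\Pi'_A$ is provable in $\mathit{HTA}_{\rm lin}$ iff $\rho(A)<1$.*

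For instance, linear induction can handle multiplication by $2/3$, but not by $3/2$.

The next two examples show that the difficulty is tied neither to divisibility tests nor to coefficients. In each, the redundancy claim is unprovable in the systems listed in Theorem 1(c). This is verified in Section 5.2.

**Example 1.** In the presence of the rules
$$\begin{aligned}
p(2M-N,\,3N-M)&\leftarrow p(M,N)\land M>0\land N>0,\\
q&\leftarrow p(M,N)\land M\le0,\\
q&\leftarrow p(M,N)\land N\le0,
\end{aligned}$$
the rule $q\leftarrow p(M,N)$ is redundant. The matrix of the first rule has the eigenvalues $(5\pm\sqrt5)/2$. The smaller has the eigenvector $(2,\sqrt5-1)$, and the larger has $(2,-\sqrt5-1)$. A pair of positive integers is not a multiple of the first vector, so its iterates eventually leave the positive quadrant. Loops that terminate on integers because an eigenvector is irrational are known from the work of Braverman (2006).

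**Example 2.** In the presence of the rules
$$\begin{aligned}
p(M-2,\,N+3)&\leftarrow p(M,N)\land M\ge2,\\
p(N,0)&\leftarrow p(0,N),\\
q&\leftarrow p(1,N),
\end{aligned}$$
the rule $q\leftarrow p(M,0)\land M>0$ is redundant. Indeed, for $n\ge0$ these rules lead from $p(2n,0)$ to $p(3n,0)$, and from $p(2n+1,0)$ to $q$.

Program (1) has a unary predicate and coefficients other than $\pm1$. Example 2 has unit coefficients and a binary predicate. Our last theorem describes what happens when both features are absent. Call a program *simple* if

- all its variables are integer variables,
- each of its atoms has at most one argument, and
- each argument of an atom and each side of a comparison has one of the forms $c$, $N$, $N\pm c$, $c-N$, where $c$ is a numeral.

The programs in Lifschitz's counterexample are simple.

**Theorem 3.** *Two simple programs are strongly equivalent iff their equivalence is provable in $\mathit{HTA}_{\rm lin}$.*

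## 5 Proofs of Theorems 1 and 2

### 5.1 The Positive Parts

For Theorem 1(b), assume $\nu\Pi$ and use the induction formula
$$\forall IK\,(0<I\le N\land p(I\times(2K+1))\to q).$$
It is trivial for $N=0$. In the induction step we may assume that $I=N+1$. If $I$ is odd then so is $I\times(2K+1)$, and the second rule gives $q$. If $I=2J$ then $0<J\le N$. The first rule gives $p(3J\times(2K+1))$, that is, $p(J\times(2(3K+1)+1))$, and the induction hypothesis gives $q$. These case distinctions are justified by arithmetical axioms. Every nonzero integer has the form $I\times(2K+1)$ with $I>0$ and $K\in\{0,-1\}$, so the translation of (2) follows.

Strong equivalence follows by Fact 2. Both programs are positive, so that the only stable model is the least model. A fact $p(2^in)$ with odd $n$ generates at most $i$ further atoms besides $q$, and other facts generate none. This proves Theorem 1(a).

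For Theorem 2, note first that for every nonzero $\mathbf x\in\mathbb Z^d$ some $A^i\mathbf x$ is not an integer vector. Otherwise the vectors $A^i\mathbf x$ would generate a nonzero subgroup of $\mathbb Z^d$ that $A$ maps into itself. In a basis of that subgroup $A$ would act by an integer matrix, and one of its eigenvalues would be an algebraic integer. Note also that $\nu\Pi_A$ entails in *HTA*, by division with remainder,
$$p(\mathbf M)\to q\lor\exists\mathbf N(m\mathbf N=B\mathbf M\land p(\mathbf N)).\tag{5}$$

For (a), take an arithmetical formula $E(K,\mathbf M)$ expressing the computable condition "$A^i\mathbf M\notin\mathbb Z^d$ for some $i$ with $0\le i\le K$." The universal closures of
$$\neg E(0,\mathbf M),\qquad K\ge0\land E(K+1,\mathbf M)\land m\mathbf N=B\mathbf M\to E(K,\mathbf N),$$
$$M_j\ne0\to\exists K(K\ge0\land E(K,\mathbf M))$$
are axioms of *HTA*. The first two, with (5), prove $\forall\mathbf M(E(K,\mathbf M)\land p(\mathbf M)\to q)$ by induction on $K$. The third then gives the additional rules of $\Pi'_A$. Strong equivalence follows by Fact 2.

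For (b), let $\|\cdot\|$ be the maximum norm. Since $A^s\to0$, we can fix $s$ such that $\|A^s\mathbf x\|<\|\mathbf x\|$ for all $\mathbf x\ne\mathbf 0$. Since 0 is an algebraic integer, $A$ is invertible. The condition
$$\forall\mathbf M(0<\|\mathbf M\|\le K\land p(\mathbf M)\to q)$$
can be written as a linear formula, and we prove it by induction on $K$. In the step, $s$ applications of (5) give either $q$ or $p(\mathbf N)$ with $m^s\mathbf N=B^s\mathbf M$. In the second case $0<\|\mathbf N\|<\|\mathbf M\|$, and the induction hypothesis applies.

### 5.2 Plan of the Proof of the Lower Bounds

All the lower bounds come from one construction.

**Main Lemma.** *Let $S$ be a thin arithmetically definable set, and let $A=B/m$ be a rational $d\times d$ matrix with a complex eigenvector $\mathbf v$ whose eigenvalue $\lambda$ satisfies $|\lambda|>1$. Then $T_S$ has a model in which $q$ is false and the extent $P$ of $p/d$ has these properties:*

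(i) *$P$ is a nonempty set of nonzero vectors over the integer universe;*

(ii) *for every $\mathbf x\in P$ there is $\mathbf y\in P$ with $m\mathbf y=B\mathbf x$;*

(iii) *if $\lambda$ and the components of $\mathbf v$ are positive reals then all vectors in $P$ have positive components.*

By (ii), this model satisfies $\nu\Pi_A$, and by (i) it does not satisfy $\nu\Pi'_A$. This proves Theorem 2(c).

For Theorem 1(c), take $A=(3/2)$ and $\mathbf v=(1)$. Then $P$ is a nonempty set of positive even elements that is closed under multiplication by $3/2$. The model satisfies (1) and violates (2).

For Example 2, interpret $p/2$ in the same model by the formula
$$\exists I(I\ge0\land M=2I\land p(3I+N)).$$
This formula is linear, so we still have a model of $T_S$. The first rule holds because $3(I-1)+(N+3)=3I+N$. The second holds because every element of $P$ is $2I$ for some $I\ge0$ with $3I\in P$. The third holds because 1 is not even. The redundant rule fails for every $M\in P$.

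For Example 1, take $m=1$, $\lambda=(5-\sqrt5)/2>1$ and $\mathbf v=(2,\sqrt5-1)$. The three rules hold by (ii) and (iii), and the redundant rule fails by (i).

The idea of the Main Lemma is to take an orbit of $A$ over the reals, stretch it by an infinite factor, and declare its points to be integers. Lemmas 1 and 2 below show that this can be done without creating elements between 0 and 1. Lemma 3 is used to verify induction in the resulting structure.

Let $V$ be a finite set of complex numbers, let $|\lambda|>1$, and let
$$\Lambda=\{\lambda^iv: i\ge0,\ v\in V\}.$$

**Lemma 1.** *For every $k$ and every $\delta>0$, the sum of $|\tau|^{-\delta}$ over the nonzero elements $\tau$ of $\Lambda^{(k)}$ is finite.*

**Lemma 2.** *If $S$ is thin then for every $n\ge1$ there is a complex number $c_n$ with $\operatorname{Re}c_n\ge0$ such that*
$$|s+\operatorname{Re}(c_n\tau)|\ge n\quad\text{for all }s\in S^{(n)}\text{ and all nonzero }\tau\in\Lambda^{(n)}.$$

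A *$\mathbb Z$-group* is an ordered abelian group with a least positive element 1 in which, for every positive integer $h$, each element is congruent modulo $h$ to one of $0,\dots,h-1$. Consider a one-sorted language with linear terms, $\le$, divisibility conditions $h\mid t$ for positive integers $h$, and some additional relation symbols. One of the additional symbols is a unary symbol $D$.

A formula of this language is *restricted* if all its quantifiers range over $D$ and the additional relation symbols are applied only to bound variables. A structure is *tame* if

- it is a $\mathbb Z$-group,
- $D$ is nonempty and all additional relations are relations on $D$, and
- for every restricted formula $\theta$, linear term $t$, and tuple $\mathbf z$ of elements, the set
$$\{t(\mathbf x,\mathbf z):\mathbf x\in D^k,\ \theta(\mathbf x,\mathbf z)\}\tag{6}$$
has a least element whenever it is nonempty and has no negative elements.

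**Lemma 3.**

(a) *For every formula there is a restricted formula equivalent to it in all tame structures.*

(b) *Tame structures satisfy the induction axioms for all formulas of their language.*

### 5.3 Proofs of Lemmas 1 and 2

For each nonzero $\tau\in\Lambda^{(k)}$ choose a shortest representation as a sum of terms $\pm\lambda^iv$. No nonempty subsum of it is 0. Let $e(\tau)$ be the largest exponent in it. We claim that, for some $\varepsilon>0$,
$$|\tau|\ge\varepsilon|\lambda|^{e(\tau)}\quad\text{for all nonzero }\tau\in\Lambda^{(k)}.$$

Otherwise there is a sequence of such numbers $\tau$ with $\tau/\lambda^{e(\tau)}\to0$. Pass to a subsequence along which the number of terms is constant, the sign and the factor $v$ of each term are constant, and the difference between $e(\tau)$ and the exponent of each term either is constant or tends to infinity. The terms with constant differences form a nonempty subsum. Divided by $\lambda^{e(\tau)}$, this subsum is a nonzero constant. That constant is the limit of $\tau/\lambda^{e(\tau)}$, which is a contradiction.

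At most $(2|V|(e+1)+1)^k$ numbers $\tau$ have $e(\tau)=e$. So the sum in Lemma 1 is bounded by the convergent series
$$\sum_{e\ge0}(2|V|(e+1)+1)^k\,\varepsilon^{-\delta}|\lambda|^{-e\delta}.$$
This proves Lemma 1. With $\lambda=2$, $V=\{1\}$ and $\delta=1/2$, it shows that $\Lambda^{(k)}$ has $O(\sqrt x)$ elements in $[-x,x]$. Thus the set of powers of 2 is thin.

To prove Lemma 2, take $C$ and $\delta$ from the definition of thinness for $k=n$. By Lemma 1, the nonzero elements $\tau$ of $\Lambda^{(n)}$ are bounded away from 0. Let $R$ be so large that $R|\tau|\ge n$ for all of them.

For fixed $s$ and $\tau$, the numbers $c$ with $|s+\operatorname{Re}(c\tau)|<n$ form a strip of width $2n/|\tau|$. Its intersection with the disc $|c|\le R$ has area at most $4nR/|\tau|$, and is empty unless $|s|\le2R|\tau|$. The area covered by all the strips in the disc is therefore at most
$$\sum_\tau C(2R|\tau|)^{1-\delta}\,\frac{4nR}{|\tau|}\ \le\ 8nC\,R^{2-\delta}\sum_\tau|\tau|^{-\delta}.$$
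For large $R$ this is less than $\pi R^2$, so some $c$ lies in none of the strips. By the symmetry of $\Lambda^{(n)}$, neither does $-c$. One of these two numbers can serve as $c_n$. ∎

### 5.4 Proof of Lemma 3

The proof adapts the test points of Cooper (1972). Reductions of arbitrary quantifiers to quantifiers over a distinguished set are familiar from database theory (Benedikt and Libkin 2000) and from the study of sparse sets of reals (Friedman and Miller 2001).

An atom $R(\mathbf t)$ is equivalent to the restricted formula $\exists\mathbf x\in D^k(\mathbf x=\mathbf t\land R(\mathbf x))$, and restricted formulas are closed under connectives. For (a) it remains to eliminate the quantifier from $\exists y\,\psi(y,\mathbf z)$, where $\psi$ is restricted.

Rename the bound variables of $\psi$ so that they are distinct, and let $\mathbf x$ be their list, of length $k$. Multiply the inequalities and divisibility conditions by positive integers so that all nonzero coefficients of $y$ become $\pm l$ for one $l>0$. Replace $ly$ by $y$, and add the conjunct $l\mid y$. This affects neither the existence of a solution nor the existence of a least nonnegative solution.

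Now every inequality containing $y$ has the form $y\le t$ or $t\le y$, where $t=t(\mathbf x,\mathbf z)$ belongs to a finite set $\mathcal T$ of linear terms. Add the term 0 to $\mathcal T$. Let $h$ be a common multiple of the moduli in $\psi$.

Fix $\mathbf z$, and call the elements $t(\mathbf x,\mathbf z)$ with $t\in\mathcal T$ and $\mathbf x\in D^k$ *critical*. Suppose that $y\equiv y'\pmod h$ and that the closed interval between $y$ and $y'$ has no critical elements. Then each atom of $\psi$ has the same truth value at $y$ and at $y'$, for all values of the bound variables. Consequently so does $\psi$.

*Claim: for every solution $y$ of $\psi$ there is a solution between 0 and $y$, inclusive, that is within distance $h$ of a critical element.*

Let $y\ge0$; the other case is symmetric. Apply the minimum condition to the terms $y-t$ and the formulas $t\le y$, for $t\in\mathcal T$. It shows that there is a greatest critical element $b\le y$, and $b\ge0$ because 0 is critical. If $b=y$ then we are done. Otherwise let $y'$ be the one among $b+1,\dots,b+h$ that is congruent to $y$ modulo $h$. Then $y'\le y$, and $[y',y]$ has no critical elements. So $y'$ is a solution, and the claim is proved.

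It follows that $\exists y\,\psi$ is equivalent to the restricted formula
$$\bigvee_{t\in\mathcal T}\ \bigvee_{|j|\le h}\ \exists\mathbf x'\in D^k\ \psi(t(\mathbf x',\mathbf z)+j,\ \mathbf z),$$
where $\mathbf x'$ are new variables. This formula does not depend on the structure, and (a) is proved.

For (b), assume that $\psi$ has a nonnegative solution. Its nonnegative solutions of the form $t(\mathbf x',\mathbf z)+j$ make up a finite union of sets (6). By the claim this union is nonempty, and its least element is the least of all nonnegative solutions. In view of (a), every nonempty definable set of nonnegative elements has a least element. Applying this to the set of nonnegative $N$ with $\neg F(N)$ gives (4). ∎

### 5.5 Proof of the Main Lemma

We may assume that $1\in S$, because adding 1 preserves thinness and can only strengthen $T_S$. Let $V$ be the set of components of $\mathbf v$, and choose the numbers $c_n$ by Lemma 2. Define
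$$P_n=\{\operatorname{Re}(c_n\lambda^i\mathbf v):i\ge0\}\subseteq\mathbb R^d,\qquad U_n=\{\operatorname{Re}(c_n\tau):\tau\in\Lambda\}.$$
Then $P_n\subseteq U_n^d$. Since $A$ is real, it maps $P_n$ into itself. By Lemma 2 with $s=0$, a component of a vector in $P_n$ is nonzero whenever the corresponding component of $\mathbf v$ is. Under the assumption of (iii), all components are positive.

Fix a nonprincipal ultrafilter on the positive integers. Let $\mathbb R^*$, $\mathbb Z^*$, $S^*$ be the ultrapowers of $\mathbb R$, $\mathbb Z$, $S$. Let $P$ and $U$ be the ultraproducts of the sets $P_n$ and $U_n$. A relation on $\mathbb R^*$ is *internal* if it is an ultraproduct of relations on $\mathbb R$. By Łoś's theorem, internal relations are closed under first-order definitions with parameters.

**Step 1: the group.** Let $E$ be the set of elements of $\mathbb Z^*$ that are finite linear combinations of elements of $S^*$ with coefficients in $\mathbb Q$. Let $W$ be the set of all finite linear combinations of elements of $U$ with coefficients in $\mathbb Q$. Define
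$$G=E+W\subseteq\mathbb R^*.$$

If $e\in E$ and $0\ne w\in W$ then $e+w$ is infinite. Indeed, for some positive integers $l$ and $k$, the element $l(e+w)$ is represented by a sequence $s_n+\operatorname{Re}(c_n\tau_n)$ with $s_n\in S^{(k)}$ and $\tau_n\in\Lambda^{(k)}$. Since $w\ne0$, we have $\tau_n\ne0$ for almost all $n$. By Lemma 2, the $n$-th member of the sequence has absolute value at least $n$ for almost all $n$.

It follows that 1 is the least positive element of $G$. If $e\in E$ has remainder $r$ modulo $h$ in $\mathbb Z^*$ then $(e-r)/h\in E$. If $w\in W$ then $w/h\in W$. Hence $G$ is a $\mathbb Z$-group. Elements of $E$ have the same remainders in $G$ as in $\mathbb Z^*$, and elements of $W$ have remainder 0.

The set $P$ is contained in $G^d$, and it has properties (i)–(iii) by Łoś's theorem.

**Step 2: induction.** Let $L$ be the language of Lemma 3 with a relation symbol for every arithmetically definable relation on $S$. Interpret these symbols in $G$ by the ultrapowers of the relations. Add $P$, and take $D=S^*\cup U$. We claim that this structure is tame.

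The set $D$ and the additional relations are internal. Inequalities with parameters from $G$ define internal relations on $D$. By Step 1, the elements of $D$ with a given remainder modulo $h$ in $G$ form an internal set: it consists of the elements of $S^*$ with that remainder in $\mathbb Z^*$, together with $U$ if the remainder is 0. So divisibility conditions with parameters also define internal relations on $D$.

Consequently every set (6) is an internal subset of $\mathbb R^*$. It is contained in $G$, so its distinct elements differ by at least 1. A nonempty set of nonnegative reals with this property has a least element, and by Łoś's theorem the same holds for internal sets. The structure is therefore tame. By Lemma 3(b), it satisfies induction for all formulas of $L\cup\{p\}$.

**Step 3: multiplication.** The same argument shows that $G$, as an $L$-structure with $D=S^*$, is tame. So is $\mathbb Z$ with $D=S$. By Lemma 3(a), each sentence of $L$ is equivalent in both structures to one restricted sentence.

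The terms of a restricted sentence take their values in $E$, where order and divisibility are the same in $G$ as in $\mathbb Z^*$. Such a sentence therefore has the same truth value in $G$, in $\mathbb Z^*$, and in $\mathbb Z$. Thus $G$ and $\mathbb Z$ satisfy the same sentences of $L$.

Robinson's joint consistency theorem (see Chang and Keisler 1990) says that if two structures satisfy the same sentences of their common language then the union of their theories has a model. Apply it to $G$ in the language $L\cup\{p\}$ and to $\mathbb Z$ in the language $L\cup\{\times\}$. The resulting model $\mathfrak M$ satisfies all true arithmetical sentences, and its extent of $p$ has properties (i)–(iii). Every $S$-condition is equivalent in $\mathfrak M$ to an atom of $L$. So $\mathfrak M$ satisfies induction for all $S$-linear formulas of the one-sorted language.

**Step 4: the generic sort.** In the ordered set of precomputed terms, replace the block of numerals by $\mathfrak M$. Make $p/d$ false on tuples that have a member outside $\mathfrak M$. Make all other program predicates, including $q$, false everywhere. This is an interpretation of $\sigma$.

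Given a formula over $\sigma$, split each generic quantifier into one over $\mathfrak M$ and one over the remaining precomputed terms. Fix also the part to which each free variable belongs. Every atom then depends on one part only, because a comparison across the parts depends only on whether its member outside $\mathfrak M$ lies below or above the block.

By induction, using disjunctive normal forms to distribute existential quantifiers, the formula is equivalent to a propositional combination of formulas about $\mathfrak M$ and formulas about the remaining terms. This combination does not depend on $\mathfrak M$. Its parts about $\mathfrak M$ are arithmetical if the original formula has no symbols $p/n$, and they are $S$-linear if the original formula is.

The first observation shows that our interpretation satisfies *Std*. The second shows that it satisfies the $S$-linear induction axioms. So it is a model of $T_S$. ∎

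## 6 Linear Induction Is Complete for Simple Programs

The proof of Theorem 3 uses two known results.

**Fact 3** (Lifschitz et al. 2007). *Consider one-sorted intuitionistic logic with decidable equality, the Hosoi schema and schema (3). If a sentence is not derivable in it from a set $\Gamma$ of sentences then some HT-interpretation satisfies $\Gamma$ but not that sentence.*

**Fact 4** (Doets 1989). *Let a linear order elementarily equivalent to $(\mathbb N,<)$ be expanded by finitely many unary predicates so that every nonempty set definable with parameters has a least element. Then each sentence true in this structure is true in some expansion of $(\mathbb N,<)$.*

The "if" part of the theorem follows from Fact 2. Assume that the equivalence of simple programs $\Pi_1,\Pi_2$ is not provable in $\mathit{HTA}_{\rm lin}$. It belongs to the one-sorted language with integer variables, numerals, $+$, $-$, comparisons, and the predicates of the two programs. Let $\Gamma$ consist of the true arithmetical sentences and the induction axioms of that language.

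By Fact 3, some HT-interpretation satisfies $\Gamma$ but not the equivalence. Since $\Gamma$ includes excluded middle for comparisons, they have the same extents here and there, and the universe is a $\mathbb Z$-group. Let $\mathfrak M$ be the classical structure on this universe with the predicates $p^h$ and $p^t$.

**Step 1: $\mathfrak M$ satisfies classical induction.** This is clear if $p^h=p^t$ for all $p$. Otherwise there is an atom $H$, possibly with a parameter, that holds there but not here. We use it in place of falsity, in the manner of Friedman (1978).

Write a classical formula $F$ using $\land$, $\neg$ and $\exists$ only. Define $F^\circ$ recursively: replace $p^h(t)$ by $p(t)$ and $p^t(t)$ by $\neg\neg p(t)$, keep comparisons, $\land$ and $\exists$, and let $(\neg F)^\circ$ be $F^\circ\to H$. An implication with the consequent $H$ always holds there, and it holds here iff its antecedent does not. By induction on $F$, the formula $F^\circ$ holds here iff $F$ is true in $\mathfrak M$.

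Thus $(\neg\neg F)^\circ$ always holds there, and it holds here iff $F$ is true in $\mathfrak M$. If the antecedent of (4) for $F$ is true in $\mathfrak M$ then the antecedent of (4) for $(\neg\neg F)^\circ$ holds here. The latter induction axiom belongs to $\Gamma$, so its consequent holds here. Hence $F(N)$ is true in $\mathfrak M$ for all $N\ge0$.

**Step 2: passing to the integers.** Consider the nonnegative part of $\mathfrak M$ as a linear order with unary predicates for
$$p^h(x),\quad p^t(x),\quad p^h(-x),\quad p^t(-x).$$
Atoms without arguments are represented by constant predicates. By Step 1, this structure satisfies the assumption of Fact 4.

Represent each element of $\mathfrak M$ by its sign and its absolute value. Once the signs are fixed, a comparison between terms of a simple program is either constant or a comparison of $x$, $x-y$ or $x+y$ with a numeral. For nonnegative $x$ and $y$ these are all definable from the order, in the same way in every $\mathbb Z$-group. In particular, $x+y\le c$ reduces to finitely many cases. An atom $p(t)$ can be rewritten as $\exists u(u=t\land p(u))$. The clauses of Section 2.2 turn "holds here" into a classical first-order condition.

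Consequently a single first-order sentence about the expanded order expresses the following:

- the predicates for $x$ and for $-x$ agree at 0, and the predicates for atoms without arguments are constant;
- $p^h\subseteq p^t$ for every $p$;
- $\nu\Pi_1\leftrightarrow\nu\Pi_2$ does not hold here.

By Fact 4, this sentence is true in an expansion of $(\mathbb N,<)$. That expansion describes a standard HT-interpretation that does not satisfy the equivalence. By Fact 1, the programs are not strongly equivalent. ∎

## 7 Future Work

Theorem 2 leaves open the case $\rho(A)=1$. A small instance is the rotation
$$A=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}.$$
Its nonzero orbits neither shrink, as Section 5.1 requires, nor spread out, as Lemma 1 requires. Is the equivalence of $\Pi_A$ and $\Pi'_A$ provable in $\mathit{HTA}_{\rm lin}$?

Arithmetic on a thin set does not help with rules (1), but full multiplication does. Is there a set of arithmetical relations that does not define multiplication together with addition and order, and yet gives enough induction formulas to prove all strong equivalences between linear programs with integer variables?
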